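# Sharp Width and Margin Bounds for Linear Separability in Deep Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Gu (2019) showed that data with margin $\gamma$ remain linearly separable after $L$ randomly initialized ReLU layers. Their margin is of order $2^{-L}\gamma$, and their width is of order $4^LL^2\gamma^{-2}$ up to a logarithm. We determine what depth really costs. Width $\tilde O(L^2\gamma^{-2})$ suffices to retain a margin of order $L^{-3/2}\gamma$, and this margin is optimal even at infinite width. We then prove that the quadratic dependence on depth is necessary. For inputs uniform on $S^{d-1}$, width $m\ge d$ and depth $L\le d^{1/30}$, the best affine readout of layer $L$ explains an expected fraction $\Theta(\min\{1,m/(L^2d)\})$ of the input variance. No norm constraint is placed on the readout, and no logarithm is lost. As a consequence, the margin of a natural separable sample collapses when the width is below $cL^2\gamma^{-2}$.

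## 1 Introduction

Many analyses of over-parameterized networks rely on the labels being visible in the hidden layers before training starts. Cao and Gu (2019) make this explicit. Their generalization bound under random feature separability rests on the following lemma. If $n$ points have margin $\gamma$ and the width is at least $C4^LL^2\gamma^{-2}\log(nL/\delta)$, then with probability $1-\delta$ the outputs of layer $l\le L$ have linear margin $2^{-(l+1)}\gamma$. The proof pushes the separating vector through the same weight matrices as the data. Every exponential factor in their bound comes from this lemma.

Later work sharpened the optimization and statistical parts of such analyses (Chen et al., 2021; Zhou et al., 2026). To our knowledge, the width at which separability is actually lost has not been studied.

Polynomial sufficient conditions can be obtained by comparing the network with its limiting kernel (Daniely et al., 2016; Buchanan et al., 2021), but this approach meets a barrier. At depth $L$, the angle between two inputs affects the distance between their images only on the scale $L^{-2}$. Matzberger and Prochno (2026) prove, already for an antipodal pair, that the kernel predicts the distance on this scale if and only if $m/L^3\to\infty$. Results that go beyond the kernel approximation (Fan and Wang, 2020; Schröder et al., 2023) keep the depth fixed. This leaves the question:

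<p align="center"><i>How wide must a random ReLU network of depth L be for linear separability to survive it?</i></p>

### 1.1 Our Main Results and Contributions

**Theorem 1.1** (Informal version of the results in Section 4). *Width $\tilde O(L^2\gamma^{-2})$ turns an input margin $\gamma$ into a margin $\Omega(L^{-3/2}\gamma)$ at layer $L$. Neither the exponent $2$ nor the exponent $3/2$ can be improved.*

**Our contributions.**

- We transport a separator from layer to layer with the optimal growth of its norm. The construction works at every depth and margin, with a depth dependence below the $L^3$ barrier.
- Our main result is the converse. We determine, up to absolute constants, how much of the input is linearly decodable from layer $L$. The depth may grow as a fixed power of the dimension. The bound covers every readout, including those that exploit exponentially small eigenvalues of the feature covariance.
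- We turn this least squares statement into an upper bound on the classification margin.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbols $\|\cdot\|_p$, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ denote the $L^p$, sub-Gaussian and sub-exponential norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\asymp$ are absolute, and $\tilde O$ also hides logarithms. The uniform law on $S^{d-1}$ is $\mu$, and $\Phi$ is the standard normal distribution function.

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). For $\varepsilon\le1$, an average of $N$ independent variables of $\psi_1$ norm at most $K$ is within $\varepsilon K$ of its mean with probability at least $1-2e^{-cN\varepsilon^2}$. The same proof applies to martingale differences with bounded conditional $\psi_1$ norms.

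## 2 Additional Related Work

**Separation by random layers.** Dirksen et al. (2022), Ghosal et al. (2022) and Liu and Yang (2026) show that one or two random layers can create linear separability. We study how many layers destroy it. Measuring a layer by its best linear readout is the probing method of Alain and Bengio (2016).

**Deep ReLU kernels.** The limiting kernel is due to Cho and Saul (2009), and the rate at which it contracts angles is known (Hayou et al., 2019). Bietti and Bach (2021) show that its eigenvalue decay is the same at every fixed depth. Matzberger and Prochno (2026) study recovery of the input by arbitrary nonlinear maps under adversarial noise. Our readouts are linear and see noiseless features.

**Deep random features.** Cui et al. (2023), Schröder et al. (2023) and Bosch et al. (2023) replace a deep random network by a linear network with noise in each layer. We borrow this idea. The rigorous results in this line, including Fan and Wang (2020), concern fixed depth and centered activations. For the ordinary ReLU each neuron has its own gain and noise level, and most noise levels are exponentially small in $L^2$. We therefore prove the comparison we need directly.

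**Noisy linear chains.** The resulting linear model is a multi-hop amplify-and-forward channel. Such channels have been analyzed through deterministic equivalents (Hoydis et al., 2011) and Lyapunov exponents (Simmons et al., 2015). We need a non-asymptotic bound with unequal noise levels. One step uses an expected characteristic polynomial, as in Marcus et al. (2022).

## 3 Problem Setup

Let $G_1\in\mathbb R^{m\times d}$ and $G_2,\dots,G_L\in\mathbb R^{m\times m}$ have independent $N(0,1)$ entries, and let $g_{l,j}$ be row $j$ of $G_l$. With $\sigma(z)=\max\{z,0\}$, the He-initialized network is
$$h_0(x)=x\in S^{d-1},\qquad h_l(x)=\sqrt{2/m}\,\sigma(G_lh_{l-1}(x)).$$
For a sample $\{(x_i,y_i)\}_{i=1}^n\subset S^{d-1}\times\{\pm1\}$ independent of the weights, the **margin of layer $l$** is
$$\Gamma_l=\max_{|\beta|\le1}\min_{i}\,y_i\langle\beta,h_l(x_i)\rangle .$$
The **linearly decodable fraction** of the input is
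$$R_L^2=1-\min_{A\in\mathbb R^{d\times m},\,b\in\mathbb R^d}\mathbb E_{x\sim\mu}|x-Ah_L(x)-b|^2 .$$
Both quantities are functions of the weights.

### 3.1 A Mean Direction for Each Layer

For standard Gaussians $z,z'$ with correlation $\cos\theta$, Cho and Saul (2009) give
$$2\mathbb E\,\sigma(z)\sigma(z')=\kappa(\cos\theta):=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad 2\mathbb P(z,z'>0)=\kappa'(\cos\theta)=1-\frac\theta\pi .$$
The function $\kappa$ is increasing and convex. Set $q_0=0$, $b_0=1$, and
$$q_l=\kappa(q_{l-1}),\quad \omega_l=\sqrt{1-q_l},\quad \nu_l=\sqrt{q_l}/\omega_l,\quad a_l=\kappa'(q_{l-1})\in[\tfrac12,1],\quad b_l=a_1\cdots a_l .$$
The angles $\theta_l=\arccos q_l$ decrease to zero. From $\kappa(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$ we get $\theta_{l+1}^{-1}=\theta_l^{-1}+1/(3\pi)+O(\theta_l)$. Hence $\theta_l=3\pi/l+O(l^{-2}\log(l+1))$, and
$$\omega_l\asymp(l+1)^{-1},\qquad \nu_l\asymp l,\qquad b_l\asymp(l+1)^{-3}.\tag{3.1}$$

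Let $\varphi(u)=\mathbb E\,\sigma(u+z)>0$ for $z\sim N(0,1)$. Define the mean directions by $e_0=0$ and
$$u_l=\nu_{l-1}G_le_{l-1},\qquad e_l=\varphi(u_l)/|\varphi(u_l)|,\qquad P_l=I-e_le_l^\top .$$
They do not depend on the input. We also write
$$r_l(x)=\langle e_l,h_l(x)\rangle,\qquad v_l(x)=P_lh_l(x),\qquad D_l=\sqrt2\,\mathrm{Diag}(\Phi(u_l)).$$
The matrix $D_l$ plays the role of an averaged activation pattern.

## 4 Main Theory

### 4.1 Quadratic Width Preserves the Margin

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $m\ge CL^2\log(2nL/\delta)$. With probability at least $1-\delta$, for all $0\le k<l\le L$,*
$$\Gamma_l\ge c\Big(\frac{k+1}{l+1}\Big)^{3/2}\Big(\Gamma_k-CL\sqrt{\frac{\log(2nL/\delta)}m}\Big).$$

The following is the data assumption of Cao and Gu (2019).

**Assumption 4.2.** There are $\gamma\in(0,1]$ and a measurable $w:\mathbb R^d\to[-1,1]$ such that $y_i\,\mathbb E_{g\sim N(0,I)}[w(g)\sigma(\langle g,x_i\rangle)]\ge\gamma$ for every $i$.

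**Corollary 4.3.** *Suppose that $\Gamma_0\ge\gamma>0$ or that Assumption 4.2 holds. If $m\ge CL^2\gamma^{-2}\log(2nL/\delta)$, then with probability at least $1-\delta$ we have $\Gamma_l\ge c\,l^{-3/2}\gamma$ for all $1\le l\le L$.*

**Remark 4.4.** Cao and Gu derive the constant $B$ in their gradient lower bound from the margin of layer $L-1$. Corollary 4.3 replaces $B\asymp2^{-L}\gamma$ by $B\asymp L^{-3/2}\gamma$ in that argument. The factors $\mathrm{poly}(2^L)$ in their width, sample size and iteration count then become $\mathrm{poly}(L)$.

**Proposition 4.5.** *For all $L\ge1$ and $0<\gamma\le1/2$, there is a sample with $\Gamma_0\ge\gamma$ such that $\Gamma_L\le CL^{-3/2}\gamma$ with probability tending to one as $m\to\infty$.*

### 4.2 Quadratic Width Is Necessary

**Theorem 4.6.** *If $m\ge d\ge\max\{C,L^{30}\}$, then*
$$c\min\Big\{1,\frac m{L^2d}\Big\}\le\mathbb E R_L^2\le C\min\Big\{1,\frac m{L^2d}\Big\}.$$

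Thus, for $d\le m\le L^2d$, the squared canonical correlations between the input and layer $L$ have expected sum $\Theta(m/L^2)$. Counting dimensions gives no obstruction in this range.

**Theorem 4.7.** *Let $d\ge\max\{C,L^{30}\}$ and $\gamma=d^{-1/2}$, and fix $\theta\in S^{d-1}$. Draw $n=d^2$ independent points from $\mu$ conditioned on $|\langle\theta,x\rangle|\ge\gamma$, and label them by $\mathrm{sign}\langle\theta,x\rangle$. Then $\Gamma_0\ge\gamma$. If*
$$\gamma^{-2}\le m\le cL^2\gamma^{-2},$$
*then with probability at least $0.9$,*
$$\Gamma_L\le C\gamma^{6/5}\le CL^{-3}\gamma .$$

**Remark 4.8.** For the same sample, width $CL^2\gamma^{-2}\log d$ gives $\Gamma_L\ge cL^{-3/2}\gamma\ge c\gamma^{11/10}$ with probability $0.9$. The threshold for the margin is therefore located up to one logarithm. We have not optimized the exponents $30$ and $6/5$.

## 5 Proof of the Main Theory

The lemmas stated here are proved in Appendix A.

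### 5.1 Proof of Theorem 4.1 and Corollary 4.3

The first lemma locates each input relative to the mean direction. Put $t_l(x)=1-\sqrt{q_l}\,r_l(x)/|h_l(x)|$.

**Lemma 5.1.** *Fix $x\in S^{d-1}$ and $0<\varepsilon\le c/L$. With probability at least $1-CLe^{-cm\varepsilon^2}$, for all $0\le l\le L$,*
$$|h_l|=1+O(l\varepsilon),\quad t_l=\omega_l^2(1+O(l\varepsilon)),\quad r_l=\sqrt{q_l}\,(1+O(l\varepsilon)),\quad |v_l|=\omega_l(1+O(l\varepsilon)).$$
*For a fixed $x'\in S^{d-1}$ with $|\langle x,x'\rangle|\le\varepsilon$, we also have $|\langle v_l(x),v_l(x')\rangle|\le CL\varepsilon\omega_l^2$ with this probability.*

Cao and Gu multiply the separator by the weight matrix, which increases its norm by about $\sqrt2$ per layer. We also apply the averaged activation pattern and remove the mean direction. Let $\alpha_k\perp e_k$ be determined by the first $k$ layers, with $|\alpha_k|\le1$, and set
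$$\alpha_l=\frac1{a_l\sqrt m}P_lD_lG_l\alpha_{l-1},\qquad M_l=\langle\alpha_l,h_l(x)\rangle .$$

**Lemma 5.2.** *Fix $x$ and $0<\varepsilon\le c/L$. There is a martingale $(N_l)_{k\le l\le L}$ with $N_k=0$ and $\|N_L\|_4\le CL/\sqrt m$ such that, with probability at least $1-CLe^{-cm\varepsilon^2}$, for all $k\le l\le L$,*
$$|\alpha_l|^2\le2b_k/b_l,\qquad |N_l|\le CL\varepsilon,\qquad |M_l-M_k-N_l|\le CL\varepsilon(|M_k|+L\varepsilon).$$

*Proof of Theorem 4.1.* Take $\varepsilon=C\sqrt{\log(2nL/\delta)/m}$. Let $\beta$ attain $\Gamma_k$, start the recursion at $\alpha_k=P_k\beta$, and put
$$\beta_l=\alpha_l+\langle\beta,e_k\rangle\sqrt{q_k/q_l}\;e_l .$$
Apply Lemmas 5.1 and 5.2 with a union bound over $i$ and $k$. They give $\langle\beta_l,h_l(x_i)\rangle=\langle\beta,h_k(x_i)\rangle+O(L\varepsilon)$. By (3.1), $|\beta_l|\le C((l+1)/(k+1))^{3/2}$. Rescaling $\beta_l$ proves the claim. ∎

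*Proof of Corollary 4.3.* If $\Gamma_0\ge\gamma$, use $k=0$. Under Assumption 4.2, follow Cao and Gu in taking $\beta=m^{-1/2}(w(g_{1,j}))_j$. Then $|\beta|\le1$, and $y_i\langle\beta,h_1(x_i)\rangle$ is an average of sub-Gaussian variables with mean at least $\sqrt2\gamma$. So $\Gamma_1\ge\gamma$ with probability $1-\delta/2$, and we use $k=1$. ∎

### 5.2 Proof of Proposition 4.5

Take an even $n\ge L^3\gamma^{-2}$, balanced labels, and orthonormal vectors $f_0,\dots,f_n$. Let $x_i=\gamma y_if_0+\sqrt{1-\gamma^2}f_i$, and let $\kappa_L$ be the $L$-fold iterate of $\kappa$. By the law of large numbers, applied layer by layer,
$$\Gamma_L^2\le\Big|\frac1n\sum_iy_ih_L(x_i)\Big|^2\longrightarrow\frac{\kappa_L(\gamma^2)-\kappa_L(-\gamma^2)}2+\frac{1-\kappa_L(\gamma^2)}n$$
in probability. The function $\kappa_L$ is convex and $\gamma^2<q_1=1/\pi$. So the limit is at most $\gamma^2\kappa_L'(q_1)+1/n=2\gamma^2b_{L+1}+1/n\le C\gamma^2L^{-3}$. ∎

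### 5.3 Proof of Theorem 4.6

**The lower bound.** Let $x\sim\mu$, with first coordinate $x^{(1)}$. Apply Lemma 5.2 with $k=0$, $M_0=x^{(1)}$ and $\varepsilon=L\log^2d/\sqrt d$. The exceptional event has probability at most $CLe^{-cL^2\log^4d}$. Each layer multiplies the eighth moments of $|\alpha_l|$ and $|h_l|$ by at most $C$, so $\|M_L\|_4\le C^L$. Taking norms over both $x$ and the weights,
$$\|M_L-x^{(1)}-N_L\|_2=\tilde O(L^4/d)\le\tfrac12d^{-1/2}.$$
Since $\mathbb E[N_L\mid x]=0$, we get $\mathbb E[x^{(1)}M_L]\ge1/(2d)$ and $\mathbb EM_L^2\le C(1/d+L^2/m)$.

Let $V\subset L^2(\mu)$ be spanned by the constants and the coordinates of $h_L$, and let $\Pi_V$ be its orthogonal projector. Then $M_L\in V$. Rotation invariance and Cauchy–Schwarz give
$$\mathbb ER_L^2=d\,\mathbb E\|\Pi_Vx^{(1)}\|_{L^2(\mu)}^2\ge\frac{d\,(\mathbb E[x^{(1)}M_L])^2}{\mathbb EM_L^2}\ge\frac c{1+L^2d/m}.$$

**An exact linear representation.** For the upper bound we may assume $m\le L^2d$. Define
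$$\psi_u(z)=\sigma(u+z)-\varphi(u)-\Phi(u)z,\qquad s(u)=\mathbb E_{z\sim N(0,1)}\psi_u(z)^2 .$$
The function $\psi_u$ is orthogonal to $1$ and $z$ in Gaussian space. Moreover,
$$|\psi_u(z)|\le1+|z|,\qquad ce^{-u^2}\le s(u)\le e^{-u^2/2}.\tag{5.1}$$
The first bound holds because $\psi_u$ is $1$-Lipschitz and $|\psi_u(0)|\le1$. For the second, on $|z+u|\le1$ the ReLU has constant $L^2(dz)$ distance from all affine functions, and the Gaussian density there is at least $ce^{-u^2}$. For the third, compare $\sigma(u+z)$ with $0$ or with $u+z$ to get $s(u)\le\mathbb E\,\sigma(z-|u|)^2$.

Put $\varrho_0=1$ and $\varrho_l=r_l/\nu_l$ for $l\ge1$. Define $\chi_0(x)=\sqrt d\,x$ and the normalized residuals
$$\chi_{l,j}(x)=\frac{\varrho_{l-1}(x)}{\omega_{l-1}\sqrt{s(u_{l,j})}}\;\psi_{u_{l,j}}\Big(\frac{\langle g_{l,j},v_{l-1}(x)\rangle}{\varrho_{l-1}(x)}\Big).$$
Here $\varrho_{l-1}(x)>0$ unless $h_{l-1}(x)=0$, in which case we set $\chi_{l,j}(x)=0$. With auxiliary independent standard Gaussian vectors $g_l'$, let
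$$W_l=\frac{G_lP_{l-1}+g_l'e_{l-1}^\top}{\sqrt m},\qquad \Omega_l=2\omega_{l-1}^2\,\mathrm{Diag}(s(u_l)).$$
Given the earlier layers, $G_le_{l-1}$ and $G_lP_{l-1}$ are independent. Consequently all entries of all $W_l$ and $u_l$ are independent, with laws $N(0,1/m)$ and $N(0,\nu_{l-1}^2)$ respectively.

Since $G_lh_{l-1}=\varrho_{l-1}u_l+G_lv_{l-1}$, homogeneity of $\sigma$ gives
$$\sqrt m\,h_l=D_lW_l(\sqrt m\,h_{l-1})+\Omega_l^{1/2}\chi_l+\big[\sqrt2\,\varrho_{l-1}\varphi(u_l)-r_{l-1}D_lg_l'\big].$$
The coordinates of the bracket lie in $\mathcal U=\mathrm{span}\{1,r_1,\dots,r_{L-1}\}$. Thus, modulo $\mathcal U$, we have $\sqrt m\,h_L=\sum_{l=0}^LT_l\chi_l$, where
$$T_0=\sqrt{m/d}\,B_0,\qquad T_l=B_l\Omega_l^{1/2}\ \ (l\ge1),\qquad B_l=D_LW_L\cdots D_{l+1}W_{l+1},\qquad B_L=I.$$
Write $T=[T_0,\dots,T_L]$. Let $I+\mathcal E$ be the Gram matrix in $L^2(\mu)$ of all $d+Lm$ coordinates of $\chi_0,\dots,\chi_L$.

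The next two lemmas assume $\max\{C,L^{30}\}\le d\le m\le L^2d$. The first says that the residuals act like uncorrelated noise. The second says that this noise occupies all but $O(m/L^2)$ dimensions of the output.

**Lemma 5.3.** *There is an event $\mathcal A$ of probability at least $1-1/d$ with $\mathbb E[\|\mathcal E\|_F^2\mathbf 1_{\mathcal A}]\le Cm/L^2$.*

**Lemma 5.4.** $\mathbb E\,\mathrm{Tr}\big[T_0^\top(TT^\top)^{-1}T_0\big]\le Cm/L^2$.

**The upper bound.** Let $\Pi$ project $L^2(\mu)$ onto the linear functions, so that $dR_L^2=\mathrm{Tr}(\Pi\Pi_V)$. This trace is monotone in $V$ and grows by at most one for each added dimension.

Let $\Psi z=\sum_l\langle z_l,\chi_l\rangle$, and let $\mathcal R$ be the row space of $T$. Then $V\subset\Psi\mathcal R+\mathcal U$. Let $\mathcal R'$ be the intersection of $\mathcal R$ with the spectral subspace $\{\mathcal E\ge-1/2\}$. Its codimension in $\mathcal R$ is at most $4\|\mathcal E\|_F^2$.

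Choose an orthonormal basis $(z^i)$ of $\mathcal R'$ whose images under $\Psi$ are orthogonal. These images have squared norm at least $1/2$. The coordinates of $\chi_0$ are an orthonormal basis of the linear functions. Writing a subscript $0$ for the first block, we obtain
$$\mathrm{Tr}(\Pi\Pi_{\Psi\mathcal R'})\le2\sum_i\big|((I+\mathcal E)z^i)_0\big|^2\le4\,\mathrm{Tr}\big[T_0^\top(TT^\top)^{-1}T_0\big]+4\|\mathcal E\|_F^2 .$$
Therefore
$$dR_L^2\le L+8\|\mathcal E\|_F^2+4\,\mathrm{Tr}\big[T_0^\top(TT^\top)^{-1}T_0\big].$$
Use this on $\mathcal A$, and use $R_L^2\le1$ elsewhere. The two lemmas give $d\,\mathbb ER_L^2\le L+1+Cm/L^2\le Cm/L^2$. ∎

### 5.4 Proof of Theorem 4.7

A small least squares correlation does not by itself exclude a large margin, since the score of a separator may be heavy tailed. We close this gap with a gradient bound and a dual certificate.

**Lemma 5.5.** *If $m\ge d\ge\max\{C,L^{30}\}$, then $\mathbb E|h_L(x)|^4\le C$ and $\mathbb E\|\nabla h_L(x)\|^4\le CL^4$ for every $x\in S^{d-1}$.*

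**Lemma 5.6.** *Let $d\ge C$, and let $h:S^{d-1}\to\mathbb R^m$ be a fixed Lipschitz map with linearly decodable fraction at most $1/100$. Suppose that $\mathbb E_\mu|h|^4=O(1)$ and $\mathbb E_\mu\|\nabla h\|^4\le J^4$, where $1\le J\le d^{1/8}$. With probability at least $0.97$ over $\theta\sim\mu$, there is $p:S^{d-1}\to[0,C]$, supported on $\{|\langle\theta,x\rangle|\ge d^{-1/2}\}$, such that*
$$\mathbb E_\mu p=2,\qquad\big|\mathbb E_\mu[p(x)\,\mathrm{sign}\langle\theta,x\rangle\,h(x)]\big|\le C\sqrt J\,d^{-5/8}.$$

*Proof of Theorem 4.7.* By rotation invariance of $G_1$, we may take $\theta$ uniformly random. Choose the constant $c$ in the theorem small. By Theorem 4.6, Lemma 5.5 and Markov's inequality, $h_L$ satisfies the hypotheses of Lemma 5.6 with $J=CL$, with probability at least $0.97$.

The data law is $\mu$ conditioned on a set of constant measure that contains the support of $p$. By Chebyshev's inequality, with conditional probability at least $0.97$ over the sample,
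$$\Gamma_L\le\frac{|\sum_ip(x_i)y_ih_L(x_i)|}{\sum_ip(x_i)}\le C\big(\sqrt L\,d^{-5/8}+n^{-1/2}\big)\le C\sqrt L\,\gamma^{5/4}.$$
Both stated bounds follow from $L\le\gamma^{-1/15}$. ∎

## 6 Conclusions and Future Work

For a random ReLU network, depth costs a factor $L^{3/2}$ in margin and a factor $L^2$ in width. The sufficient condition holds for all $L$ and $\gamma$, while our proof of necessity requires $L\le\gamma^{-1/15}$. We conjecture that the threshold is the same for constant $\gamma$, which would make $\sqrt m$ the depth at which linear probes fail. It also remains open whether the margin below the threshold is exactly zero for large samples.

## A Proof of the Lemmas in Section 5

### A.1 Proof of Lemma 5.1

Condition on the layers before $l$, and write $\hat h=h_{l-1}/|h_{l-1}|$, $\omega=\omega_{l-1}$ and $g_j=g_{l,j}$. The vectors $h_l$ and $e_l$ are positive multiples of $X$ and $Y$, where
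$$X_j=\sqrt2\,\sigma(\langle g_j,\hat h\rangle),\qquad Y_j=\sqrt{2/q_l}\;\omega\,\varphi(u_{l,j}).$$
With an auxiliary $\zeta\sim N(0,1)$, the variable $z_j=\sqrt{q_{l-1}}\langle g_j,e_{l-1}\rangle+\omega\zeta$ is standard Gaussian. It satisfies $\omega\varphi(u_{l,j})=\mathbb E_\zeta\sigma(z_j)$ and $\Phi(u_{l,j})=\mathbb P_\zeta(z_j>0)$. Its correlation with $\langle g_j,\hat h\rangle$ is $1-t_{l-1}$, and two copies with independent $\zeta$ have correlation $q_{l-1}$. Hence
$$\mathbb EX_j^2=\mathbb EY_j^2=1,\qquad\sqrt{q_l}\,\mathbb EX_jY_j=\kappa(1-t_{l-1}),$$
$$2\mathbb E\,\Phi(u_{l,j})^2=a_l,\qquad2\mathbb E\big[\Phi(u_{l,j})\mathbf 1\{\langle g_j,\hat h\rangle>0\}\big]=\kappa'(1-t_{l-1}).\tag{A.1}$$

Suppose inductively that $t_{l-1}\le2\omega^2$. Then $\langle g_j,\hat h\rangle-z_j$ has variance at most $4\omega^2$. Since $\sigma$ is $1$-Lipschitz and $q_l^{-1/2}=1+O(\omega^2)$, Jensen's inequality gives $\|X_j-Y_j\|_{\psi_2}\le C\omega$. By Bernstein's inequality, with probability $1-Ce^{-cm\varepsilon^2}$,
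$$\frac{|X|^2}m,\frac{|Y|^2}m=1+O(\varepsilon),\qquad\frac{|X|^2-|Y|^2}m=O(\varepsilon\omega),\qquad\frac{|X-Y|^2}m=\mathbb E(X_1-Y_1)^2+O(\varepsilon\omega^2).$$
The identity $2|X||Y|(1-\cos\angle(X,Y))=|X-Y|^2-(|X|-|Y|)^2$ now gives $\cos\angle(X,Y)=\mathbb EX_1Y_1+O(\varepsilon\omega^2)$. With $\bar\kappa(t)=1-\kappa(1-t)$, this reads
$$t_l=\bar\kappa(t_{l-1})+O(\varepsilon\omega_l^2).$$
The function $\bar\kappa$ is increasing and concave with $\bar\kappa(0)=0$, so $|\bar\kappa(t)/\bar\kappa(t')-1|\le|t/t'-1|$. Since $\bar\kappa(\omega_{l-1}^2)=\omega_l^2$, the error $|t_l/\omega_l^2-1|$ grows by $O(\varepsilon)$ per layer, starting from zero. This closes the induction.

The bound on $|h_l|$ follows from $|h_l|=|h_{l-1}||X|/\sqrt m$. For $l\ge1$ we also have $r_l/|h_l|=\sqrt{q_l}+O(l\varepsilon\omega_l^2)$, which gives the bounds on $r_l$ and $|v_l|$.

For two inputs, repeat the argument with $Y$ replaced by the vector $X$ belonging to $x'$, and with $t_l$ replaced by $1-\cos\angle(h_l(x),h_l(x'))$. The initial relative error is at most $\varepsilon$, so this cosine is $q_l+O(L\varepsilon\omega_l^2)$. Subtracting the product of the components along $e_l$ proves the last claim. ∎

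### A.2 Proof of Lemma 5.2

Keep the notation of A.1. Let $\mathcal G_{l-1}$ be the event that the estimates of Lemma 5.1, and $|\alpha_i|^2\le(1+\varepsilon)^{i-k}b_k/b_i$ for $i\ge k$, hold through layer $l-1$. Condition on a past in this event, and put
$$\Xi=D_lG_l\alpha_{l-1},\qquad Z=X-(\mathbb EX_1Y_1)Y .$$
Since $\alpha_{l-1}\perp e_{l-1}$, the vector $G_l\alpha_{l-1}$ is independent of $u_l$. Thus
$$\mathbb E\,\Xi_j^2=a_l|\alpha_{l-1}|^2,\qquad\mathbb E\,\Xi_jY_j=\mathbb EY_jZ_j=0,\qquad\|\Xi_j\|_{\psi_2}\le C|\alpha_{l-1}|,\qquad\|Z_j\|_{\psi_2}\le C\omega .$$
Bernstein's inequality gives $|\alpha_l|^2\le(1+\varepsilon)|\alpha_{l-1}|^2/a_l$, which continues the bound on the norms.

Since $P_lY=0$,
$$M_l=\frac{|h_{l-1}|}{a_l}\Big[\frac{\langle\Xi,Z\rangle}m-\frac{\langle\Xi,Y\rangle\langle Y,Z\rangle}{m|Y|^2}\Big].$$
By (3.1), $|\alpha_{l-1}|\omega\le C\sqrt L$. The second term in the bracket contains two centered sums, so it is $O(\sqrt L\varepsilon^2)$ with probability $1-Ce^{-cm\varepsilon^2}$. Gaussian integration by parts in the direction $\alpha_{l-1}$, together with (A.1), gives
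$$\frac{|h_{l-1}|}{a_l}\mathbb E\,\Xi_jZ_j=\frac{\kappa'(1-t_{l-1})}{\kappa'(1-\omega^2)}M_{l-1}=(1+O(\varepsilon))M_{l-1}.$$
Here we used $\kappa''(1-t)\le Ct^{-1/2}$ for $t\le3/2$, and $|t_{l-1}-\omega^2|\le Cl\varepsilon\omega^2$.

Define
$$N_l-N_{l-1}=\mathbf 1_{\mathcal G_{l-1}}\frac{|h_{l-1}|}{a_lm}\sum_j\big(\Xi_jZ_j-\mathbb E\,\Xi_jZ_j\big).$$
Then $mN_l$ is a sum of at most $Lm$ martingale differences with conditional $\psi_1$ norm at most $C\sqrt L$. Burkholder's inequality gives $\|N_L\|_4\le CL/\sqrt m$. Bernstein's inequality with accuracy $\varepsilon/\sqrt L$ gives $|N_l|\le CL\varepsilon$ with probability $1-2e^{-cm\varepsilon^2}$.

On the intersection of all these events,
$$M_l-M_{l-1}=N_l-N_{l-1}+O\big(\varepsilon|M_{l-1}|+\sqrt L\varepsilon^2\big).$$
Summing and using $L\varepsilon\le c$ gives $\max_l|M_l|\le C(|M_k|+L\varepsilon)$. Substituting this back into the sum proves the last estimate. ∎

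### A.3 Proof of Lemma 5.3

Set
$$\varepsilon=\frac{L\log^2d}{\sqrt d},\qquad K=CL\log d,\qquad\xi=L\varepsilon K^2=\tilde O(L^4d^{-1/2}).$$
Let $\mathcal A$ be the event that $|u_{l,j}|\le K$ for all $l,j$. Its complement has probability at most $2Lme^{-(\log d)^2/2}\le1/d$. For each neuron $i=(l,j)$, replace $\chi_i$ by $\chi_i\mathbf 1\{|u_i|\le K\}$, which changes nothing on $\mathcal A$. Draw independent $x,x'\sim\mu$ and put $X_i=\chi_i(x)\chi_i(x')$. Reveal $x,x'$ first and then the neurons, layer by layer.

**One neuron.** Suppose that $|\langle x,x'\rangle|\le\varepsilon$ and that Lemma 5.1 holds for both inputs through layer $l-1$. Condition also on $u_i=u$ with $|u|\le K$, and write $f=\psi_u/\sqrt{s(u)}$. The prefactors $\varrho_{l-1}/\omega_{l-1}$ in $\chi_i(x)$ and $\chi_i(x')$ are $1+O(L\varepsilon)$. The two arguments $(z,z')$ of $f$ are centered Gaussian with covariance $I+O(L\varepsilon)$.

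On $[-10K,10K]^2$, their density relative to the standard Gaussian is
$$1+c_0+c_1z^2+c_2z'^2+c_3zz'+O(\xi^2),\qquad c_0,\dots,c_3=O(L\varepsilon).$$
By (5.1), $|f(z)|\le Ce^{K^2/2}(1+|z|)$. So the complement of the square contributes $O(e^{-K^2})=O(\xi^2)$ to each integral below, under either Gaussian law. Since $f$ is orthogonal to $1$ and $z$, the polynomial part of the density integrates to zero against $f(z)f(z')$. Thus
$$\mathbb Ef(z)f(z')=O(\xi^2),\qquad\mathbb Ef(z)^2=1+O(\xi),\qquad\mathbb Ef(z)^2f(z')^2=1+O(\xi).$$

The conditions on $x,x'$ and the earlier layers fail with probability at most $CLe^{-cL^2\log^4d}$. On the other hand, (5.1) and $\mathbb E|h_l|^8\le C^l$ give $\mathbb E\chi_i^8\le e^{CL^2\log^2d}$. By Cauchy–Schwarz the failure event contributes $O(\xi^4)$ to the relevant moments. Also $\mathbb P(|u_i|>K)\le\xi$. We conclude that
$$\big\|\mathbb E[X_i\mid\text{past}]\big\|_2\le C\xi^2,\qquad\mathbb E\chi_i^2=1+O(\xi),\qquad\mathbb EX_i^2=1+O(\xi).$$

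**Summation.** The block of $\mathcal E$ belonging to $\chi_0$ vanishes. For a neuron $i$,
$$\mathbb E\,\mathcal E_{ii}^2=\mathbb EX_i^2-2\mathbb E\chi_i^2+1=O(\xi).$$
For distinct indices, including input coordinates, $\mathbb E\,\mathcal E_{ii'}^2=\mathbb EX_iX_{i'}$.

Let $N=Lm$, and let $S_i=d\langle x,x'\rangle+\sum_{i'<i}X_{i'}$, where the sum runs over earlier neurons. Splitting the sum into a martingale and its compensator gives $\|S_i\|_2\le C(\sqrt N+N\xi^2)$. Hence
$$\mathbb E\|\mathcal E\|_F^2\le CN\xi+2\sum_i\mathbb E\big[S_i\,\mathbb E[X_i\mid\text{past}]\big]\le CN\big(\xi+\xi^2\sqrt N+\xi^4N\big).$$
Since $N\le L^3d$, the right side is $(m/L^2)\,\tilde O(L^{25/2}d^{-1/2}+L^{22}d^{-1})$. This is $O(m/L^2)$ for $L\le d^{1/30}$. ∎

### A.4 Proof of Lemma 5.4

The trace is at most $m$, so we may assume that $L$ exceeds a large constant. For $0\le l<L$, define the information matrix
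$$\mathcal I_l=B_l^\top\Big(\sum_{k>l}T_kT_k^\top\Big)^{-1}B_l .$$
It depends only on $(W_k,u_k)_{k>l}$. For $l\ge1$ the matrices $B_l$ are almost surely invertible. With the convention $\mathcal I_L^{-1}=0$,
$$\mathcal I_{l-1}=W_l^\top A_lW_l,\qquad A_l=D_l(\mathcal I_l^{-1}+\Omega_l)^{-1}D_l.\tag{A.2}$$
For $1\le l<L$, put
$$F_l(\lambda)=\frac1m\mathbb E\log\det(I+\lambda\mathcal I_l),\qquad H_l=\frac1m\mathbb E\log\det(I+\Omega_l\mathcal I_l).$$
Each $F_l$ is increasing and concave with $F_l(0)=0$. In particular, $F_l(t\lambda)\le\max\{1,t\}F_l(\lambda)$.

**Lemma A.1.** *For $2\le l<L$ and $\lambda\ge0$:*

- *(a) $F_{l-1}(\lambda)\le F_l(a_l\lambda)$. Also $\mathbb E\log\det(I+\frac md\mathcal I_0)\le mF_1(a_1)$.*
- *(b) $F_{l-1}(\lambda)+H_l\le F_l(\lambda+Cl^{-3})$.*
- *(c) $F_{l-1}(\lambda)\le F_l(e^{-t}\lambda)+2t^2$ for $t\ge1/m$.*
- *(d) If $l\ge L/2$ and $1\le K\le L$, then $H_l+L^{-2}\ge c\min\{F_l(e^{-2K^2}L^{-3}),\,K^3/L\}$.*

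We start from a crude bound at the last layer and improve it while moving towards the input. Let $U_k=LF_k(L^{-2})$, which is nondecreasing in $k$ by (a). Jensen's inequality in $W_L$ and (5.1) give
$$U_{L-1}\le L\,\mathbb E\log\big(1+Ce^{u_{L,1}^2}\big)\le C_1L^3 .$$

**Halving step.** There is an absolute constant $U_*$ with the following property. If $3L/4\le k<L$, $U_k\le U$ and $U_*\le U\le C_1L^3$, then
$$U_{k-2\Delta}\le U/2,\qquad\text{where }\Delta=\lceil LU^{-0.01}\rceil .$$

To prove it, telescope (b) from $\lambda=0$ to get $\sum_{k-\Delta<l\le k}H_l\le F_k(CL^{-2})\le CU/L$. Some $l$ in this window therefore satisfies
$$H_l+L^{-2}\le CU^{1.01}L^{-2}\le CU^{0.68}/L,$$
where we used $L\ge cU^{1/3}$. Take $K=U^{0.23}\le L$. For large $U_*$, the quantity $cK^3/L=cU^{0.69}/L$ exceeds the last bound. So (d) forces
$$F_l(e^{-2K^2}L^{-3})\le CU^{1.01}L^{-2}.$$
Multiply the argument by $LU^{-1/3}\ge c$ and use $U^{1/3}\le e^{K^2}$. This gives $F_l(e^{-3K^2}L^{-2})\le CU^{0.68}/L$. Now apply (c) over $\Delta$ layers with $t=3K^2/\Delta$:
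$$U_{k-2\Delta}\le U_{l-\Delta}\le CU^{0.68}+18LK^4/\Delta\le CU^{0.93}\le U/2 .$$

**Conclusion.** Start at $k=L-1$ and $U=C_1L^3$, and halve until $U<U_*$. The window lengths are bounded by a geometric series, so the number of layers used is at most $CLU_*^{-0.01}\le L/8$ for large $U_*$. Thus $U_k\le U_*$ for some $k\ge3L/4$.

Telescoping (b) over $L/2<l\le k$ gives an $l$ in this range with $H_l\le CL^{-2}$. Since $L$ is large, (d) with $K=1$ gives $F_l(e^{-2}L^{-3})\le CL^{-2}$. Finally, set $Q=\frac md\mathcal I_0$. By (a) and $b_l\le CL^{-3}$,
$$\mathbb E\,\mathrm{Tr}\big[T_0^\top(TT^\top)^{-1}T_0\big]=\mathbb E\,\mathrm{Tr}\big[Q(I+Q)^{-1}\big]\le\mathbb E\log\det(I+Q)\le mF_l(b_l)\le Cm/L^2.\qquad∎$$

### A.5 Proof of Lemma 5.5

Direct computation gives $\mathbb E|h_L(x)|^4=(1+5/m)^L\le C$.

For the Jacobian we use the block argument of Allen-Zhu et al. (2019). The symmetry $g\mapsto-g$ gives $2\mathbb E[\mathbf 1\{\langle g,h\rangle>0\}\langle g,w\rangle^2]\le|w|^2$ for all $h,w$. So each layer multiplies the squared length of a fixed tangent vector by at most $1+1/L$, except with probability $2e^{-cm/L^2}$.

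Split the input coordinates into at most $CL^2$ blocks of size at most $c'm/L^2$, with $c'$ small. A $1/2$-net in each block shows that all column blocks of $\nabla h_L(x)$ have norm at most $C$, except with probability $CL^3e^{-cm/L^2}$. On that event $\|\nabla h_L(x)\|\le CL$.

In any case $\|\nabla h_L(x)\|\le\prod_l\sqrt{2/m}\,\|G_l\|$, and this product has eighth moment at most $C^L$. Since $m\ge\max\{C,L^{30}\}$, Cauchy–Schwarz finishes the proof. ∎

### A.6 Proof of Lemma 5.6

We use the Poincaré inequality $\mathrm{Var}_\mu f\le\mathbb E|\nabla f|^2/(d-1)$. Applied also to $(f-\mathbb Ef)^2$, it gives $\|f-\mathbb Ef\|_4\le Cd^{-1/2}\|\nabla f\|_4$. Let $\bar h=h-\mathbb Eh$ and $\Sigma=\mathbb E\bar h\bar h^\top$. For independent $x,x'\sim\mu$,
$$\|\Sigma\|\le CJ^2/d,\qquad\|\langle\bar h(x),\bar h(x')\rangle\|_4\le CJ/\sqrt d.\tag{A.3}$$

**Step 1: a vector field close to $x$ and nearly uncorrelated with $h$.** Write $\mathbb E[x\bar h^\top]=d^{-1/2}Q\Sigma^{1/2}$, where $\|Q\|\le1$ and $\|Q\|_F^2/d\le1/100$ is the linearly decodable fraction. With $\lambda=d^{-5/4}$, define the ridge predictor
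$$f(x)=A\bar h(x),\qquad A=d^{-1/2}Q\Sigma^{1/2}(\Sigma+\lambda I)^{-1}.$$
Then
$$\mathbb E|f|^2\le\frac1{100},\qquad\mathbb Eff^\top\preceq\frac Id,\qquad\|A\|^2\le\frac1{4d\lambda},\qquad\mathbb E[(x-f)\bar h^\top]=\lambda A .$$
Let $\tilde f$ be the projection of $f$ onto the ball of radius $1/10$, and set $z(x)=x-\tilde f(x)$. Since $\mathbb E|f|\le1/10$,
$$\mathbb E|f-\tilde f|^2\le\mathrm{Var}|f|\le CJ^2d^{-3/4}.$$
Using (A.3), $\mathbb Ef=0$ and $J\le d^{1/8}$, we get
$$\|\mathbb E[z\bar h^\top]\|_F^2\le\lambda+2\|\Sigma\|\,\mathbb E|f-\tilde f|^2\le Cd^{-5/4},\qquad|\mathbb Ez|^2\le CJ^2d^{-3/4}.\tag{A.4}$$

**Step 2: a weight with the sign of the label.** Let $g\sim N(0,I_d)$ and $\theta=g/|g|$. Put $\zeta=\langle g,x\rangle$ and $z^\perp=z-\langle z,x\rangle x$. Then $|z^\perp|\le0.1$ and $0.9\le\langle z,x\rangle\le1.1$. The constants $p_0=\mathbb P(|\zeta|\ge2)$ and $p_1=\mathbb E[|\zeta|\mathbf 1\{|\zeta|\ge2\}]$ satisfy $p_1<3p_0$. Define
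$$w_g(x)=\mathbf 1\{|\zeta|\ge2\}\Big[\frac{\langle z,x\rangle}{p_1}\,\mathrm{sign}\,\zeta+\frac{e^{50|z^\perp|^2}}{10p_0}\sin\big(10\langle g,z^\perp\rangle\big)\Big].$$
The first term has magnitude at least $0.3/p_0$, and the second at most $0.17/p_0$. Thus $c\le w_g\,\mathrm{sign}\,\zeta\le C$ on $\{|\zeta|\ge2\}$.

The function $w_g$ is odd in $g$. Independence of $\zeta$ and $\langle g,z^\perp\rangle$ gives $\mathbb E_g[g\,w_g(x)]=z(x)$. Hence $w_g=\langle g,z\rangle+w_g^*$, where $w_g^*$ has only Hermite components of degree at least three in $g$.

**Step 3: the higher degrees are negligible.** Add independent Gaussian noise to $10\langle g,z^\perp\rangle$ to obtain a variable $\hat\zeta$ of variance one. Then
$$e^{50|z^\perp|^2}\sin(10\langle g,z^\perp\rangle)=e^{1/2}\,\mathbb E[\sin\hat\zeta\mid g].$$
So $w_g(x)$ is the conditional expectation of a bounded function of the standard Gaussian pair $(\zeta,\hat\zeta)$. Use independent added noise for $x$ and $x'$, and let $\rho\le1$ be the spectral norm of the cross-covariance of the two pairs. On Hermite degree $k$, the induced cross-covariance operator has norm at most $\rho^k$ (Janson, 1997, Chapter 4). Therefore
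$$|\mathbb E_g\,w_g^*(x)w_g^*(x')|\le C\rho^3 .$$
Now $z^\perp=\langle\tilde f,x\rangle x-\tilde f$, and both $x$ and $\tilde f$ have second moment matrix at most $I/d$. It follows that $\mathbb E_{x,x'}\rho^2\le C/d$. By (A.3), (A.4) and Hölder's inequality,
$$\mathbb E_g\big|\mathbb E_x[w_g\bar h]\big|^2\le Cd^{-5/4}+CJd^{-1/2}(\mathbb E\rho^4)^{3/4}\le CJd^{-5/4},$$
$$\|\Sigma\|\,\mathbb E_g(\mathbb E_xw_g)^2\le CJ^2d^{-1}\big(J^2d^{-3/4}+d^{-1}\big)\le Cd^{-5/4}.$$

**Step 4: balancing the classes.** With probability at least $0.97$, both bounds hold for the realized $g$ with larger constants, and $\sqrt d/2\le|g|\le2\sqrt d$. In that case $w_g$ is supported on $\{|\langle\theta,x\rangle|\ge d^{-1/2}\}$, and its positive and negative parts satisfy $\mathbb Ew_\pm\ge c$. Take $p=w_+/\mathbb Ew_++w_-/\mathbb Ew_-$. The mean of $h$ cancels, so
$$\big|\mathbb E[p\,\mathrm{sign}\langle\theta,x\rangle h]\big|=\Big|\frac{\mathbb E[w_+\bar h]}{\mathbb Ew_+}-\frac{\mathbb E[w_-\bar h]}{\mathbb Ew_-}\Big|\le C|\mathbb E[w_g\bar h]|+C\|\Sigma\|^{1/2}|\mathbb Ew_g|\le C\sqrt J\,d^{-5/8}.\qquad∎$$

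## B Proof of the Lemma in Appendix A

### B.1 A Gaussian Sketching Inequality

**Lemma B.1.** *Let $Q\succeq0$ be $m\times m$, let $G$ be an $m\times k$ standard Gaussian matrix with $k\ge C$, and let $\Lambda\ge1$. Then*
$$\mathbb E\log\det\Big(I+\frac1kG^\top QG\Big)\ge c\min\big\{\log\det(I+e^{-\Lambda}Q),\;k\Lambda\big\}.$$

*Proof.* We may take $Q$ diagonal, with entries $\lambda_i$. For $0\preceq Q'\preceq I$ of trace $t\le k$, the matrix $X=G^\top Q'G/k$ satisfies
$$\mathbb E\,\mathrm{Tr}X=t,\qquad\mathbb E\,\mathrm{Tr}X^2=t^2/k+(1+1/k)\,\mathrm{Tr}\,Q'^2\le3t .$$
Let $Q_1=\mathrm{Diag}(\min\{e^{-\Lambda}\lambda_i,1\})$.

Suppose first that $\mathrm{Tr}\,Q_1\ge k/8$, and scale $Q_1$ down to a matrix $Q'$ of trace $k/8$. By the Paley–Zygmund inequality, a uniformly chosen eigenvalue of $X$ is at least $1/16$ with probability at least $1/96$. Since $Q\succeq e^\Lambda Q'$, the left side is at least $ck\Lambda$.

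Otherwise take $Q'=Q_1$. From $\log(1+x)\ge x/3-x^2/18$, the left side is at least
$$\frac t6\ge\frac16\sum_{\lambda_i\le e^\Lambda}\log(1+e^{-\Lambda}\lambda_i).$$
Fewer than $k/8$ of the $\lambda_i$ exceed $e^\Lambda$. With probability at least $1/2$, the corresponding rows of $G$ have smallest singular value at least $\sqrt k/2$. So the left side is also at least $\frac18\sum_{\lambda_i>e^\Lambda}\log(1+\lambda_i)$. Average the two bounds. ∎

### B.2 Proof of Lemma A.1

**Parts (a) and (b).** By (A.1), (3.1) and (5.1), we have $\mathbb ED_l^2=a_lI$ and $\mathbb E\,\Omega_l\preceq Cl^{-3}I$. The pair $(D_l,\Omega_l)$ is independent of $\mathcal I_l$. From (A.2),
$$A_l\preceq D_l\mathcal I_lD_l,\qquad\det(I+\lambda A_l)\det(I+\Omega_l\mathcal I_l)=\det\big(I+(\lambda D_l^2+\Omega_l)\mathcal I_l\big).$$
Concavity of $\log\det$ therefore gives, for $1\le l<L$,
$$\frac1m\mathbb E\log\det(I+\lambda A_l)\le\min\big\{F_l(a_l\lambda),\;F_l(\lambda+Cl^{-3})-H_l\big\}.\tag{B.1}$$
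Now apply Jensen's inequality in $W_l$, using $\mathbb EW_lW_l^\top=I$ for $l\ge2$ and $\mathbb EW_1W_1^\top=(d/m)I$. This proves (a) and (b).

**Part (c).** Let $E_k(A)$ be the $k$-th elementary symmetric polynomial in the eigenvalues of $A\succeq0$. The Cauchy–Binet formula gives
$$\mathbb E_{W_l}\det(I+\lambda W_l^\top AW_l)=\sum_k\lambda^kE_k(A)\prod_{i<k}\Big(1-\frac im\Big).$$
For $t\ge1/m$, the product is at most $e^{-k(k-1)/(2m)}\le e^{-tk+2mt^2}$. Thus the sum is at most $e^{2mt^2}\det(I+e^{-t}\lambda A)$. Take $A=A_l$, apply Jensen's inequality to the logarithm, and use (B.1).

**Part (d).** We have $\mathbb P(|u_{l,j}|\le K)\asymp K/L$. So, for some deterministic $k\asymp mK/L$, with probability at least $1/2$ there are $k$ indices $j$ with $|u_{l,j}|\le K$. By (5.1), these satisfy $(\Omega_l)_{jj}\ge cL^{-2}e^{-K^2}$.

Keep only these entries of $\Omega_l$. They select $k$ columns of $W_{l+1}$, independently of $W_{l+1}$ and $A_{l+1}$. Lemma B.1 with $\Lambda=K^2$ gives
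$$mH_l\ge c\,\mathbb E\min\{Z,\;mK^3/L\},\qquad Z=\log\det\big(I+e^{-2K^2}L^{-3}A_{l+1}\big).$$
Jensen's inequality in $W_{l+1}$ gives $\mathbb EZ\ge mF_l(e^{-2K^2}L^{-3})$.

It remains to move the expectation inside the minimum. Resample one neuron in a layer after $l$, meaning its entry of $u$ and its row of $W$. In (A.2) this changes one information matrix by rank at most five. Inversion, addition of a common matrix and congruence do not increase the rank of a difference. So $A_{l+1}$ changes by rank at most five.

Also $A_{l+1}\preceq2\Omega_{l+1}^{-1}$. By eigenvalue interlacing and (5.1), $Z$ changes by at most $C(1+\max_ju_{l+1,j}^2)$, with the maximum taken over both versions. The Efron–Stein inequality gives
$$\mathrm{Var}\,Z\le CLm\cdot L^4\log^2m\le C(m/L^2)^2,$$
since $m\ge L^{30}$. Finally, $\mathbb E\min\{Z,a\}\ge\min\{\mathbb EZ,a\}-\sqrt{\mathrm{Var}Z}$. This proves (d) after decreasing $c$. ∎
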